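\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}

\title{An Elementary Proof of Local Non-Singularity\\
under Constraint Qualifications}
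\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zuo, Lin, Liu, and Xu recently proved that four regularity assumptions from
the analysis of first-order methods imply a local non-singularity condition,
subject to compactness or boundedness hypotheses. Their hardest implication
starts from a constant rank condition and passes through the constant rank
theorem and the geometry of an image manifold. In this report, we give a
shorter proof that needs only linear algebra, first-order expansions, and
compactness. Its main step is to minimize one explicit function over a ball.
No inverse function, implicit function, or constant rank theorem is used, and
the same argument covers Robinson's constraint qualification. We also give
short proofs of the other implications, with the original hypotheses and
constants, and one example showing that all four are strict.
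\end{abstract}

\section{Introduction}

This report gives an elementary proof of the relationships among constraint
qualifications (CQs) and regularity conditions (RCs) found by Zuo et
al.~\cite{ZLLX}. Let $\cX\subseteq\RR^d$ be closed and convex, and let
$g:\RR^d\to\RR^n$ and $h:\RR^d\to\RR^m$ be of class $C^1$. We study the system
\begin{equation}\label{C0}
 x\in\cX,\qquad g(x)=0,\qquad h(x)\le0, \tag{C0}
\end{equation}
together with its slack-variable reformulation
\begin{equation}\label{slack}
 G(x,s):=\begin{bmatrix}g(x)\\ h(x)+s\end{bmatrix}=0,
 \qquad (x,s)\in\Omega:=\cX\times\cS,\quad \cS:=\RR^m_+.
\end{equation}
Keeping only one type of constraint leads to
\begin{align}
 x\in\cX,&\qquad g(x)=0, \tag{C1}\label{C1}\\
 x\in\cX,&\qquad h(x)\le0. \tag{C2}\label{C2}
\end{align}
We write $\cK$ for the feasible set of \eqref{C1}. For \eqref{C2}, the first
block of $G$ in \eqref{slack} is absent.

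Convergence analyses for problems with such constraints start from different
assumptions. Xiao et al.~\cite{XTWT} work with an extension of the relaxed
constant rank CQ (rCRCQ), Shi and Hong~\cite{SH} with Robinson's CQ
(RCQ)~\cite{Rob}, and Boob et al.~\cite{BDL} with the Mangasarian--Fromovitz
CQ (MFCQ). Non-singularity conditions, which control infeasibility by the
stationarity residual of the squared violation, appear in Sahin et
al.~\cite{Sahin}, in global form in Lin et al.~\cite{LMX}, and in local form
in Zuo et al.~\cite{ZLLX2}. The comparison in \cite{ZLLX} identifies the local
form as a common consequence of the three CQs and of the global form.

Related results are known in nonlinear programming. Andreani et
al.~\cite{AHSS24} introduce relaxed quasinormality to bound multiplier
sequences under constant rank conditions. For constraints with locally
Lipschitz derivatives, Andreani et al.~\cite{AHPS} show that this property, the
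local error bound, and a Polyak--\L{}ojasiewicz inequality for the squared
violation are equivalent. Josz and Ouyang~\cite{JO} use the constant rank
theorem to compute Kurdyka--\L{}ojasiewicz exponents of composite functions.
Conditions that relax both MFCQ and constant rank are developed in
\cite{AHSS12} and, for conic constraints, in \cite{AHMR}.

The main difficulty in \cite{ZLLX} is the constant rank case. Lemma~3.5 there
uses the constant rank theorem to make the local image of $g$ a manifold,
writes this manifold as a graph, estimates projections onto its varying
tangent spaces, and bounds a singular value from below. A limiting argument
follows. Our aim is to remove this machinery. We take the limit first, which
leaves a scalar inequality for one fixed vector. We then prove that inequality
directly by minimization over a ball. None of the cited results is used in our
proofs.

\subsection*{Notation}

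The symbol $\|\cdot\|$ stands for the Euclidean norm or its operator norm,
$\|\cdot\|_F$ for the Frobenius norm, $[\,\cdot\,]_+$ for the componentwise
positive part, and $J_F$ for the Jacobian of a map $F$. For a point $x$ of a
closed convex set $\cC$, the normal cone is
$\cN_\cC(x):=\{w:\langle w,y-x\rangle\le0\ \forall y\in\cC\}$, and the tangent
cone $\cT_\cC(x)$ is its polar. We put $\lin\cT:=\cT\cap(-\cT)$ and let $\cE$
be the linear subspace parallel to the affine hull $\aff\cX$. Since
$\cE^\perp\subseteq\cN_\cX(x)$,
\begin{equation}\label{chain}
 \lin\cT_\cX(x)\subseteq\cT_\cX(x)\subseteq\cE,\qquad\forall x\in\cX.
\end{equation}

\section{Five constraint qualifications and regularity conditions}

We take the conditions in the form used in \cite[Section~2]{ZLLX}.

\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item \textbf{Extended rCRCQ for \eqref{C1}~\cite{XTWT}.}
For some integer $r\ge1$ and every $\bar x\in\cK$,
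\begin{equation}\label{rcrcq}
\begin{aligned}
 \dim\big(J_g(y)\cE\big)&=r
   &&\text{for all $y\in\aff\cX$ near $\bar x$},\\
 \dim\big(J_g(y)\lin\cT_\cX(y)\big)&=r
   &&\text{for all $y\in\cX$ near $\bar x$}.
\end{aligned}
\end{equation}

\item \textbf{Uniform RCQ for \eqref{C1}~\cite{SH}.}
Each $\bar x\in\cK$ satisfies RCQ, that is,
$J_g(\bar x)\cT_\cX(\bar x)=\RR^n$.

\item \textbf{Uniform MFCQ for \eqref{C2}~\cite{BDL}.}
Each feasible $\bar x$ satisfies MFCQ, that is, some $v\in\cT_\cX(\bar x)$ has
$\langle\nabla h_i(\bar x),v\rangle<0$ for all
$i\in\cA(\bar x):=\{i:h_i(\bar x)=0\}$.

\item \textbf{Global non-singularity condition (GNSC) for
\eqref{C0}~\cite{LMX}.}
For some $\nu>0$ and all $x\in\cX$,
\[
 \nu\,\big\|\big(g(x),[h(x)]_+\big)\big\|\le
 \dist\big(J_g(x)^\top g(x)+J_h(x)^\top[h(x)]_+,\,-\cN_\cX(x)\big).
\]

\item \textbf{Local non-singularity condition (LNSC) for
\eqref{C1}~\cite{ZLLX2}.}
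For some $\sigma,B>0$ and all $x\in\cX$ with $\|g(x)\|\le B$,
\[
 \sigma\|g(x)\|\le\dist\big(J_g(x)^\top g(x),\,-\cN_\cX(x)\big).
\]
\end{enumerate}
RCQ and LNSC for \eqref{slack} are obtained by reading $(G,\Omega)$ for
$(g,\cX)$.

The \textbf{main result} of \cite{ZLLX} consists of the following
relationships.

\begin{theorem}[Zuo, Lin, Liu, and Xu]\label{main}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $J_h$ is bounded on $\cX$, then GNSC for \eqref{C0} implies LNSC for
\eqref{slack}, with any $B>0$.

\item If $\{x\in\cX:\|g(x)\|\le B_0\}$ is compact for some $B_0>0$, then
uniform RCQ and extended rCRCQ each imply LNSC for \eqref{C1}.

\item Uniform MFCQ for \eqref{C2} is equivalent to uniform RCQ for its
reformulation. If $\{x\in\cX:\|[h(x)]_+\|\le B_0\}$ is compact for some
$B_0>0$, then either one implies LNSC for the reformulation.

\item None of these implications to LNSC can be reversed, even for compact
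$\cX$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:gnsc} proves (a), with the explicit constant of \cite{ZLLX}.
Section~\ref{sec:rank} contains our main simplification and proves both
implications in (b) at once. Section~\ref{sec:mfcq} proves (c) and ends with
an example for (d). Section~\ref{sec:bm} shortens the verification of RCQ in
the clustering application of \cite{ZLLX}.

\section{Proofs of the relationships among the conditions}

\subsection{Relationships between GNSC and LNSC}\label{sec:gnsc}

We follow the estimate in \cite[Proposition~3.1]{ZLLX}, with a projection
identity in place of its componentwise case analysis.

\begin{proposition}\label{prop:gnsc}
Let GNSC hold for \eqref{C0} with constant $\nu$, and let $\|J_h\|\le L$ on
$\cX$. Then, with $\sigma=[\nu^{-2}+(1+L/\nu)^2]^{-1/2}$,
\begin{equation}\label{global}
 \sigma\|G(x,s)\|\le
 \dist\big(J_G(x,s)^\top G(x,s),\,-\cN_\Omega(x,s)\big),
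 \qquad\forall(x,s)\in\Omega.
\end{equation}
Conversely, \eqref{global} with any $\sigma>0$ implies GNSC with $\nu=\sigma$.
\end{proposition}

\begin{proof}
Fix $(x,s)\in\Omega$ and suppress the arguments of the functions. For
$(v,w)\in\cN_\Omega(x,s)=\cN_\cX(x)\times\cN_\cS(s)$, the two blocks of
$J_G^\top G+(v,w)$ are
\[
 a:=J_g^\top g+J_h^\top(h+s)+v,\qquad b:=h+s+w.
\]
Since $w\in\cN_\cS(s)$, we have $s=[s+w]_+=[b-h]_+$. Hence
$\delta:=h+s-[h]_+=[b-h]_+-[-h]_+$ satisfies $\|\delta\|\le\|b\|$. By GNSC and
the Cauchy--Schwarz inequality,
\[
 \|G\|\le\|(g,[h]_+)\|+\|\delta\|
 \le\frac{\|a-J_h^\top\delta\|}{\nu}+\|\delta\|
 \le\frac{\|a\|}{\nu}+\Big(1+\frac L\nu\Big)\|b\|
 \le\frac{\|(a,b)\|}{\sigma}.
\]
The infimum over $(v,w)$ gives \eqref{global}. For the converse, take
$s=[-h]_+$ and $w=-[h]_+\in\cN_\cS(s)$. Then $h+s=[h]_+$ and $b=0$, so
\eqref{global} gives $\sigma\|(g,[h]_+)\|\le\|a\|$ for every
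$v\in\cN_\cX(x)$. This is GNSC.
\end{proof}

\subsection{Relationships among extended rCRCQ, uniform RCQ and LNSC}
\label{sec:rank}

The next lemma says that, unless the rank of the Jacobian jumps, the values of
a map cannot approach zero from a direction orthogonal to the range of the
Jacobian.

\begin{lemma}\label{lem}
Let $F$ be a $C^1$ map between Euclidean spaces with $F(0)=0$ and
$\rank J_F(y)\le\rank J_F(0)$ for $y$ near $0$. If $J_F(0)^\top u=0$, then
\[
 \langle u,F(y)\rangle\le\tfrac12\|F(y)\|\qquad\text{for all $y$ near $0$}.
\]
\end{lemma}

\begin{proof}
Let $r:=\rank J_F(0)$. If $r=0$, then $F$ vanishes near $0$. Otherwise, let
$p$ consist of $r$ components of $F$ whose gradients at $0$ are linearly
independent. Near $0$, the rows of $J_p$ remain independent, so $J_p$ has the
continuous right inverse $R:=J_p^\top(J_pJ_p^\top)^{-1}$. By the rank
assumption, these rows span the row space of $J_F$, so $J_F=J_FRJ_p$. Define
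\[
 z(y):=R(y)\big(J_p(y)y-p(y)\big),\qquad
 \lambda(y):=R(y)^\top J_F(y)^\top u.
\]
The identities $J_pR=I$ and $J_F=J_FRJ_p$ give
\begin{equation}\label{direction}
 J_p(y)\big(z(y)-y\big)=-p(y),\qquad
 \big\langle u,J_F(y)\big(z(y)-y\big)\big\rangle
 =-\langle\lambda(y),p(y)\rangle.
\end{equation}
As $y\to0$, both $J_p(y)y$ and $p(y)$ equal $J_p(0)y+o(\|y\|)$, so
$z(y)=o(\|y\|)$. Also $\lambda(y)\to\lambda(0)=0$. Fix a closed ball $\cB$
centered at $0$ on which \eqref{direction} holds, $\|z(y)\|\le\frac12\|y\|$,
and $\|\lambda(y)\|\le\frac12$.

For $\varepsilon>0$, let $y$ be a minimizer over $\cB$ of the continuous
function
\[
 \Phi(x):=\tfrac12\|p(x)\|-\langle u,F(x)\rangle+\varepsilon\|x\|.
\]
For $t\in(0,1)$, the point $y_t:=(1-t)y+tz(y)$ satisfies
$\|y_t\|\le(1-\frac t2)\|y\|$ and thus lies in $\cB$. By \eqref{direction}, as
$t\downarrow0$,
\[
 p(y_t)=(1-t)p(y)+o(t),\qquad
 \langle u,F(y_t)\rangle
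 =\langle u,F(y)\rangle-t\langle\lambda(y),p(y)\rangle+o(t).
\]
Therefore
\[
 0\le\Phi(y_t)-\Phi(y)\le
 t\Big(\langle\lambda(y),p(y)\rangle-\tfrac12\|p(y)\|\Big)
 -\tfrac{\varepsilon t}{2}\|y\|+o(t)
 \le-\tfrac{\varepsilon t}{2}\|y\|+o(t),
\]
which forces $y=0$. Hence $\Phi\ge\Phi(0)=0$ on $\cB$. The ball does not
depend on $\varepsilon$, so letting $\varepsilon\downarrow0$ gives
$\langle u,F\rangle\le\frac12\|p\|\le\frac12\|F\|$ on $\cB$.
\end{proof}

The devices in this proof are classical. Minimization over a ball replaces the
implicit function theorem in McShane's proof of the multiplier
rule~\cite{McS}, the term $\varepsilon\|x\|$ is in the spirit of
Ekeland~\cite{Eke}, and the first equation in \eqref{direction} defines a
direction of the continuous Newton method; see, e.g., \cite{Neu}. What matters
here is that the particular Newton direction $z(y)-y$ points toward the origin
even when $p(y)=0$. Consequently, neither the zero set of $p$ nor the boundary
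of $\cB$ needs separate treatment.

We now combine the lemma with the usual normalized sequence, as constructed in
\cite[Proposition~3.2]{ZLLX}.

\begin{proposition}\label{prop:rank}
Let $\cX_0:=\{x\in\cX:\|g(x)\|\le B_0\}$ be compact for some $B_0>0$. If
\eqref{C1} satisfies uniform RCQ or extended rCRCQ, then it satisfies LNSC
with some $B\in(0,B_0]$.
\end{proposition}

\begin{proof}
Either assumption implies that, for every $\bar x\in\cK$ and all
$y\in\aff\cX$ near $\bar x$,
\begin{equation}\label{common}
 J_g(\bar x)\cT_\cX(\bar x)=J_g(\bar x)\cE,\qquad
 \dim\big(J_g(y)\cE\big)\le\dim\big(J_g(\bar x)\cE\big).
\end{equation}
Under RCQ, this holds because both sides of the equality are $\RR^n$. Under
\eqref{rcrcq}, the inequality is immediate, and the equality holds because
$J_g(\bar x)$ maps the two outer spaces in \eqref{chain} onto nested subspaces
of the same dimension.

Suppose that the conclusion fails. Then, for each $k\ge1$, some $x_k\in\cX$
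satisfies
\[
 \|g(x_k)\|\le B_0/k,\qquad
 \dist\big(J_g(x_k)^\top g(x_k),\,-\cN_\cX(x_k)\big)<\|g(x_k)\|/k.
\]
In particular, $g(x_k)\ne0$. Put $u_k:=g(x_k)/\|g(x_k)\|$. As $\cN_\cX(x_k)$
is a cone, it contains some $w_k$ with $\|J_g(x_k)^\top u_k+w_k\|<1/k$. By
compactness, along a subsequence, $x_k\to\bar x\in\cK$ and $u_k\to u$ with
$\|u\|=1$. Passing to the limit in $\langle w_k,y-x_k\rangle\le0$ for each
$y\in\cX$ yields $-J_g(\bar x)^\top u\in\cN_\cX(\bar x)$.

Thus $\langle u,\cdot\rangle$ is nonnegative on
$J_g(\bar x)\cT_\cX(\bar x)=J_g(\bar x)\cE$. This set is a subspace, so $u$ is
orthogonal to it. By \eqref{common}, Lemma~\ref{lem} applies to
$F(y):=g(\bar x+y)$ on $\cE$. At $y=x_k-\bar x$, it gives
$\langle u,u_k\rangle\le\frac12$ for large $k$, whereas
$\langle u,u_k\rangle\to1$. This is a contradiction.
\end{proof}

\begin{remark}
Of the two CQs, the proof uses only \eqref{common}, a condition in the spirit
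of the constant rank of the subspace component~\cite{AHSS12,AHMR}. The
quantitative estimate of \cite[Lemma~3.5]{ZLLX} is no longer needed, but it is
not lost. Assume \eqref{rcrcq}, and let $\bar u$ be a cluster point of
$g(y)/\|g(y)\|$ as $y\to\bar x\in\cK$ in $\aff\cX$ with $g(y)\ne0$.
Lemma~\ref{lem} gives $\langle u,\bar u\rangle\le\frac12$ for every $u$ in the
subspace $(J_g(\bar x)\cE)^\perp$, so $\bar u\in J_g(\bar x)\cE$. Let $P$ be
the orthogonal projection onto $\cE$, and let $\pi$ be the least positive
singular value of $PJ_g(\bar x)^\top$. Then
$\|PJ_g(\bar x)^\top\bar u\|\ge\pi$. Hence, for any $\theta\in(0,1)$, we have
$\|PJ_g(y)^\top g(y)\|\ge\theta\pi\|g(y)\|$ for $y\in\aff\cX$ near $\bar x$.
The cited lemma is the case $\theta=1/4$.
\end{remark}

\subsection{Relationships among uniform MFCQ, uniform RCQ and LNSC}
\label{sec:mfcq}

The link between MFCQ and RCQ goes back to Robinson~\cite{Rob}. For
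completeness, we give a condensed form of the argument in
\cite[Propositions~3.3 and~3.4]{ZLLX}.

\begin{proposition}\label{prop:mfcq}
MFCQ holds at a feasible point $\bar x$ of \eqref{C2} if and only if RCQ holds
for the reformulation at $(\bar x,-h(\bar x))$. If uniform MFCQ holds and
$\cX_0:=\{x\in\cX:\|[h(x)]_+\|\le B_0\}$ is compact for some $B_0>0$, then the
reformulation satisfies LNSC.
\end{proposition}

\begin{proof}
At $(\bar x,-h(\bar x))$, we have $J_G=[J_h(\bar x),\,I]$ and
$\cT_\Omega=\cT_\cX(\bar x)\times\{q:q_i\ge0\ \forall i\in\cA(\bar x)\}$. So
RCQ says that, for each $y\in\RR^m$, the inequalities
\[
 \langle\nabla h_i(\bar x),v\rangle\le y_i,\qquad i\in\cA(\bar x),
\]
have a solution $v\in\cT_\cX(\bar x)$. The choice $y=(-1,\dots,-1)$ gives
MFCQ. Conversely, a large multiple of an MFCQ direction solves them for any
given $y$.

If $(x,s)\in\Omega$ and $\|h(x)+s\|\le B_0$, then
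$\|[h(x)]_+\|\le\|h(x)+s\|\le B_0$ because $s\ge0$. Thus $x\in\cX_0$ and
$\|s\|\le B_0+\|h(x)\|$. The closed set of such pairs is therefore bounded,
and Proposition~\ref{prop:rank} applies to $(G,\Omega)$.
\end{proof}

It remains to prove Theorem~\ref{main}(d). The function from
\cite[Example~1]{ZLLX}, placed on a smaller interval, refutes all the
converses together.

\begin{example}
Let $\cX=[0,1]$ and $\varphi(x)=x(2-x)$. Consider \eqref{C1} with $g=\varphi$
and \eqref{C2} with $h=\varphi$. If $x\in\cX$ and $0<|\varphi(x)|\le\frac34$,
then $0<x\le\frac12$, so $\cN_\cX(x)=\{0\}$ and $\varphi'(x)\ge1$. Thus
\eqref{C1} satisfies LNSC with $\sigma=1$ and $B=\frac34$. So does the
reformulation of \eqref{C2}: for $s=0$ the same estimate applies to the
$x$-component of the residual, and for $s>0$ the $s$-component alone
contributes $|G(x,s)|$.

At the feasible point $0$, however, $\cT_\cX(0)=\RR_+$ and $\varphi'(0)=2$, so
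RCQ and MFCQ fail. By Proposition~\ref{prop:mfcq}, RCQ fails for the
reformulation as well. Extended rCRCQ fails because $\lin\cT_\cX(0)=\{0\}$
while $\varphi'(0)\cE=\RR$. GNSC fails for both systems because $\varphi(1)=1$
and $\varphi'(1)=0$. This completes the proof of Theorem~\ref{main}.
\end{example}

\section{The nonnegative Burer--Monteiro system for clustering}\label{sec:bm}

Let $e\in\RR^n$ be the all-ones vector. The factorized clustering model of
\cite[Section~6.1]{Sahin} has constraints of the form \eqref{C1}, with
\begin{equation}\label{bm}
 \cX=\{V\in\RR^{n\times\ell}:V\ge0,\ \|V\|_F^2\le\kappa\},
 \qquad g(V)=VV^\top e-e.
\end{equation}
Zuo et al.~\cite[Section~4]{ZLLX} verify uniform RCQ for
$2\le\kappa\le\min\{n,\ell\}$. We keep their matrices $\Diag(a)V$ and
$ee^\top V/n$. Perturbing a midpoint makes it unnecessary to examine active
constraints or zero columns.

\begin{proposition}
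For $\kappa>1$, the system \eqref{bm} satisfies uniform RCQ and LNSC.
\end{proposition}

\begin{proof}
Let $V$ be feasible, so that $VV^\top e=e$ and $\|V^\top e\|^2=n$. Then
$U:=ee^\top V/n$ is nonnegative and $\|U\|_F=1$. From
$J_g(V)[H]=HV^\top e+VH^\top e$, we obtain
\[
 J_g(V)[U]=J_g(V)[V]=2e,\qquad
 J_g(V)[\Diag(a)V]=(I+VV^\top)a,\quad\forall a\in\RR^n.
\]
The matrix $W:=\frac12(U+V)+\Diag(a)V$ lies in $\cX$ for all small $a$,
because it is nonnegative when $\|a\|\le\frac12$ and
$\|\frac12(U+V)\|_F\le\frac12(1+\sqrt\kappa)<\sqrt\kappa$. Hence the cone
$J_g(V)\cT_\cX(V)$ contains $J_g(V)[W-V]=(I+VV^\top)a$ for all small $a$.
Since $I+VV^\top$ is invertible, this cone is $\RR^n$. As $\cX$ is compact,
Proposition~\ref{prop:rank} gives LNSC.
\end{proof}

\section{Conclusion}

We have reproved the relationships of \cite{ZLLX} among GNSC, uniform RCQ,
uniform MFCQ, extended rCRCQ, and LNSC, for $C^1$ data and an arbitrary closed
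convex set. The three CQs lead to LNSC through one limiting argument. The only
consequence of constant rank that this argument needs is the scalar inequality
of Lemma~\ref{lem}, which follows from a minimization over a ball.

\section*{Statement on AI Assistance}
This report, including its proofs, was written by an AI system (Claude). The
authors of \cite{ZLLX} were not involved in its preparation.

\end{document}
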